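\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\ma}[1]{\mathbf{#1}}
\newcommand{\sv}{\boldsymbol{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prof}{\operatorname{prof}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{L1-norm TUCKER2 Decomposition Beyond Rank 1\\ and the Singular Values of Sign Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L1-norm TUCKER2 (L1-TUCKER2) decomposition of a fixed number $N$ of matrices is solvable in polynomial time at rank $d=1$. We treat general rank. i) We prove that, asymptotically, the singular values of a $\pm1$ matrix obey no constraint other than the sum of their squares. Equivalently, every large square matrix can be rotated on both sides until almost all its entries have almost the same magnitude. ii) We deduce an Eckart--Young law and a polynomial-time approximation scheme for L1-TUCKER2 of one matrix. iii) We prove that recognizing the singular values of $\pm1$ matrices is NP-complete. Hence L1-TUCKER2 is strongly NP-hard already for $N=1$, which completes its classification by bounded dimensions. iv) For both L1-TUCKER2 and standard TUCKER2, we show that the optimal subspaces are NP-hard to find for $N=5$ and that, under the Small-Set Expansion Hypothesis, the best approximation ratio at fixed $N$ is $N^{-\Theta(1)}$.
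\end{abstract}

\section{Introduction and Problem Statement}

TUCKER decomposition \cite{Tucker} compresses a tensor by projecting its modes onto subspaces of low dimension. When the tensor is a stack of matrix samples and the sample mode is left intact, the method is called TUCKER2, or Generalized Low-Rank Approximation of Matrices \cite{Ye}. Its quadratic objective gives much weight to outliers. For this reason, Pang, Li, and Yuan \cite{Pang} replaced it by an L1-norm, in analogy with L1-norm Principal-Component Analysis (L1-PCA).

Markopoulos, Chachlakis, and Papalexakis \cite{MCP} solved the resulting problem exactly at rank 1. One of their algorithms is polynomial for a fixed number of samples, and the other for a fixed sample size. Higher ranks have been handled by iterative methods that carry no guarantee of optimality \cite{Pang,CPM}. The hardness results known to us are inherited from L1-PCA \cite{MT,MKP,BRS} and need an unbounded number of samples. They leave open whether a few samples, or even one, can be decomposed efficiently at every rank.

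Formally, for $\ma X_1,\ldots,\ma X_N\in\R^{D\times M}$ and $d\le\min\{D,M\}$, the problem is
\begin{align}
\text{L1-TUCKER2:}\quad L_d(\ma X_1,\ldots,\ma X_N)=\max_{\substack{\ma U\in\R^{D\times d},~\ma V\in\R^{M\times d}\\ \ma U^\top\ma U=\ma V^\top\ma V=\ma I_d}}~\sum_{i=1}^N\|\ma U^\top\ma X_i\ma V\|_1, \label{prob}
\end{align}
where $\|\cdot\|_1$ adds the magnitudes of all entries. Standard TUCKER2 has $\|\cdot\|_F^2$ in place of $\|\cdot\|_1$, and for $N=1$ it is solved by the Eckart--Young theorem. Our first main result (Theorem~\ref{thm:law}) is the L1 counterpart
\begin{align}
L_d(\ma X)=(1-o(1))\,d\,\sqrt{\sigma_1(\ma X)^2+\cdots+\sigma_d(\ma X)^2}\qquad(d\to\infty), \label{law}
\end{align}
uniformly over all matrices $\ma X$ of all sizes. It gives a polynomial-time approximation scheme (PTAS). Our second main result (Theorem~\ref{thm:one}) is that $L_d(\ma X)$ is nevertheless strongly NP-hard to compute, and that no fully polynomial scheme exists unless P${}={}$NP. Theorems~\ref{thm:five} and~\ref{thm:sse} concern several matrices.

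Special spectra have been studied before. For $\ma X=\ma I_d$, \eqref{prob} asks for the orthogonal matrix of largest L1-norm \cite{BCS}, and \eqref{law} follows from Paley's Hadamard matrices. Well-conditioned sign matrices are constructed in \cite{DR,AJM}, and extremal Ky Fan norms are surveyed in \cite{Nik}. We know of no earlier result for arbitrary spectra. The inverse eigenvalue problem is NP-hard for nonnegative real matrices \cite{BC}; our problem differs in that the entries are signs and only singular values are given.

Sections II-B and II-C combine a bounded trigonometric martingale, quadratic phases, and a hypergraph packing. This pattern is adapted from our recollection of OpenAI's construction of flat Littlewood polynomials \cite{OAI}, although no result of that work is used. Joining functions with disjoint Fourier supports goes back to McFarland \cite{McF}.

\section{Asymptotically Exact Solution for One Matrix}

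\subsection{Reformulation into an inverse singular-value problem}

We write $\sv(\ma A)$ for the nonincreasing vector of singular values of $\ma A$, $\ma J$ for an all-ones matrix, and $\mathcal B_d=\{\pm1\}^{d\times d}$. We will often use Mirsky's inequality $\|\sv(\ma A)-\sv(\ma A')\|_2\le\|\ma A-\ma A'\|_F$ \cite{HJ}. In particular, sorting two nonnegative lists does not increase their distance.

Let $\ma s$ hold the $d$ largest singular values of $\ma X$, with singular vectors $\ma U_X,\ma V_X$. As in \cite{MCP}, we linearize the absolute values:
\[
\|\ma U^\top\ma X\ma V\|_1=\max_{\ma B\in\mathcal B_d}\mathrm{Tr}(\ma X^\top\ma U\ma B\ma V^\top).
\]
By von Neumann's inequality, the trace is at most $\ma s^\top\sv(\ma B)$. If $\ma B=\ma U_B\ma\Sigma\ma V_B^\top$ is an SVD, equality holds for
\begin{align}
\ma U=\ma U_X\ma U_B^\top,\qquad \ma V=\ma V_X\ma V_B^\top. \label{UV}
\end{align}
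Since $\|\sv(\ma B)\|_2=d$, we obtain the following.

\begin{proposition}\label{prop:reform}
It holds that $L_d(\ma X)=\max_{\ma B\in\mathcal B_d}\ma s^\top\sv(\ma B)\le d\|\ma s\|_2$. If $\ma X$ is scaled so that $\|\ma s\|_2=d$, then
$L_d(\ma X)=d^2-\frac12\min_{\ma B\in\mathcal B_d}\|\sv(\ma B)-\ma s\|_2^2$. \done
\end{proposition}

Thus, we must build a sign matrix with nearly prescribed singular values. The difficulty is that a bulk of values of order $\sqrt d$ may have to coexist with much larger ones. We first treat one large value, and then any number of them.

\subsection{A nearly binary function with equal Fourier magnitudes}

Let $\T=\R/\Z$ and $\ee(x)=\exp(2\pi ix)$. Fix $\mu\in[0,1)$ and $\eps\in(0,1/2)$. Define functions of $\omega_1,\omega_2,\ldots\in\T$ by
\[
F_0=\mu,\qquad F_j=F_{j-1}+\tfrac12(1-F_{j-1}^2)\cos(2\pi\omega_j).
\]
Since $|x|+\frac12(1-x^2)\le1$, we have $|F_j|\le1$. The mean squares $a_j=\int F_j^2$ satisfy $a_j\ge a_{j-1}+\frac18(1-a_{j-1})^2$, so $a_t\ge1-\eps$ for some $t\ge2$. Every frequency added at step $j$ has $j$-th coordinate $\pm1$ and later coordinates $0$. Therefore,
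\[
F_t(\omega)=\mu+2\,\mathrm{Re}\sum_{k=1}^Kc_k\,\ee(\xi_k^\top\omega),\qquad c_k\ne0,\quad K\ge2,
\]
where the $\xi_k\in\Z^t$ are distinct and the last nonzero coordinate of each is $1$. No two of them are parallel. Hence there are $v_1,\ldots,v_K\in\Z^t$ with
\begin{align}
\xi_k^\top v_l=0\iff k=l. \label{allbutone}
\end{align}

Next, we equalize the coefficients. Take primes $p_1,\ldots,p_K$ larger than every $|\xi_k^\top v_l|$. For $z=(x_l,y_l)_{l\le K}$ in $\Gamma=\prod_l\Z_{p_l}^2$, set
\[
f(\omega,z)=F_t\Big(\omega+\sum_{l=1}^K\frac{x_ly_l}{p_l}\,v_l\Big).
\]
Then $|f|\le1$ and $f$ has mean square $a_t$. If $p\nmid a$, all Fourier coefficients of $\ee(axy/p)$ on $\Z_p^2$ have magnitude $1/p$. By \eqref{allbutone}, therefore,
\begin{align}
f(\omega,z)=\mu+2\,\mathrm{Re}\sum_{(k,\gamma)\in\mathcal A}c_{k,\gamma}\,\ee(\xi_k^\top\omega)\,\gamma(z), \label{tile}
\end{align}
where $\mathcal A\subseteq\{1,\ldots,K\}\times\widehat\Gamma$ and $|c_{k,\gamma}|=|c_k|p_k/\prod_lp_l$.

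Given $\alpha>0$, define $\lambda$ by $\lambda^{1-K}\prod_l|c_l|=\alpha$. The choice $p_l=\lambda/|c_l|$ would make all these magnitudes equal to $\alpha$. As $\alpha\to0$ we have $\lambda\to\infty$, so the prime number theorem supplies primes $p_l=(1+o(1))\lambda/|c_l|$. This proves Lemma~\ref{lem:tile}.

\begin{lemma}\label{lem:tile}
Fix $\mu$, $\eps$, and the vectors $\xi_k,v_k$ above. For every sufficiently small $\alpha>0$, there are a finite abelian group $\Gamma$ and a function $f:\T^t\times\Gamma\to[-1,1]$ of the form \eqref{tile}, with mean square at least $1-\eps$, such that $(1-\eps)\alpha\le|c_{k,\gamma}|\le(1+\eps)\alpha$ for all $(k,\gamma)\in\mathcal A$. \done
\end{lemma}

\subsection{One large singular value and an arbitrary bulk}

The \emph{profile} of a nonincreasing $\ma a\in\R^n_{\ge0}$ is the function $x\mapsto a_{\lceil nx\rceil}/\sqrt n$ on $(0,1]$. For $\ma E\in\R^{n\times n}$, let $\prof(\ma E)$ be the profile of $\sv(\ma E)$. Its $L^2$-norm is $\|\ma E\|_F/n$. Call $(\mu,\phi)$ \emph{admissible} if $\mu\ge0$, the function $\phi\ge0$ is nonincreasing, and $\mu^2+\|\phi\|_{L^2}^2=1$. We show that, for admissible pairs,
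\[
\mathrm{err}_n(\mu,\phi)=\min_{\ma G\in\mathcal B_n}\|\prof(\ma G-\mu\ma J)-\phi\|_{L^2}\longrightarrow0 .
\]

We use Kahn's form of the Frankl--R\"odl--Pippenger theorem \cite{Kahn}: \emph{for every $r$ and $\eps>0$ there is $\beta>0$ with the following property. Let a hypergraph have edges of size at most $r$, with nonnegative weights whose total is at most $1$ at each vertex and at most $\beta$ at each pair of distinct vertices. Then it has a matching whose size is at least $1-\eps$ times the total weight.}

Suppose first that $\phi$ takes positive values $x_1,\ldots,x_h$ on $h$ intervals of length $1/h$, so that $\mu<1$. In this subsection, implied constants depend only on $(\mu,\phi)$.\emph{Parameters.} Fix a small $\eps$, and then a small $\alpha$. Let $f_j,\Gamma_j,\mathcal A_j$ be given by Lemma~\ref{lem:tile} with magnitude $\alpha x_j$. Put $r_j=|\mathcal A_j|$ and $r=\max_jr_j$. By Parseval's identity,
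\[
2r_j\alpha^2x_j^2=(1+O(\eps))(1-\mu^2).
\]
Let $Q=\prod_j|\Gamma_j|$, $\mathcal G=\Z_{PQ}^L$, and $g=|\mathcal G|$. Here $L$ is large in terms of $r$ and $\eps$, and the integer $P$ then tends to infinity. Set $m_j=\lfloor g/(2hr_j)\rfloor$ and $m=\sum_jm_j$. Since $\sum_jx_j^2=h(1-\mu^2)$,
\begin{align}
m=(1+O(\eps))\alpha^2g,\qquad m=O(m_j)\quad\text{for every }j. \label{cells}
\end{align}
Assign type $j$ to $m_j$ of the elements $y\in\Z_m$.

\emph{Random frequencies.} For $y$ of type $j$, draw a uniform homomorphism $\Lambda:\mathcal G\to\T^t\times\Gamma_j$. By duality, this amounts to independent uniform $\theta\in\widehat{\mathcal G}^{\,t}$ and $\psi\in\mathrm{Hom}(\widehat\Gamma_j,\widehat{\mathcal G})$. In additive notation, the term $(k,\gamma)$ of $f_j\circ\Lambda$ has frequency $\nu_{k,\gamma}=\xi_k^\top\theta+\psi(\gamma)$. Given $\psi$, this frequency is uniform, because $\xi_k$ has a coordinate equal to $1$. Moreover, for $(k,\gamma)\ne(k',\gamma')$ and all $a,a'\in\widehat{\mathcal G}$,
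\begin{align}
\Pr[\nu_{k,\gamma}=a,~\nu_{k',\gamma'}=a']\le2^{-L}/g. \label{pair}
\end{align}
To see this, consider two cases.
\begin{itemize}
\item If $k\ne k'$, condition on $\psi$. The image of $\theta\mapsto(\xi_k^\top\theta,\xi_{k'}^\top\theta)$ projects onto the first factor. By \eqref{allbutone}, it also contains $\{0\}\times(\xi_{k'}^\top v_k)\widehat{\mathcal G}$, which has at least $2^L$ elements for large $P$.
\item If $k=k'$, the difference $\psi(\gamma-\gamma')$ is independent of $\nu_{k,\gamma}$ and uniform on a subgroup. Some homomorphism $\widehat\Gamma_j\to\Z_{PQ}$ is nonzero at $\gamma-\gamma'$, and it can be placed in any subset of the $L$ coordinates. So the subgroup has at least $2^L$ elements.
\end{itemize}
Call $\Lambda$ \emph{proper} if its $2r_j$ frequencies $\pm\nu_{k,\gamma}$ are distinct, and hence nonzero. This fails with probability at most $r2^L/g+r^22^{-L}\le\eps$.

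\emph{Packing.} Form a hypergraph whose vertices are the elements of $\Z_m$ and the two-element sets $\{a,-a\}\subset\widehat{\mathcal G}$. Each $y$ and each proper $\Lambda$ give an edge, consisting of $y$ and the $r_j$ sets $\{\pm\nu_{k,\gamma}\}$, weighted by the probability of $\Lambda$. The weight at $y$ is at most $1$. The weight at $\{\pm a\}$ is at most $\sum_j2m_jr_j/g\le1$. By \eqref{pair}, the weight at a pair of vertices is at most $\max\{2r/g,\,2r2^{-L}\}$.

Kahn's theorem now gives proper homomorphisms $\Lambda_y$, with pairwise disjoint frequency sets, for all but $2\eps m$ elements $y$. Define $H(u,y)=f_j(\Lambda_yu)$ for these $y$, where $j$ is the type of $y$, and $H(u,y)=\mu$ for the others.

\emph{The matrix.} Let $n=gm$ and let $\ma H=[H(w-w')]$ be indexed by $w,w'\in\mathcal G\times\Z_m$. The matrix $\ma H-\mu\ma J$ is normal, and its eigenvalues are $n$ times the Fourier coefficients of $H-\mu$. A frequency $a\in\widehat{\mathcal G}$ occurs for at most one $y$. If it occurs with coefficient $c$ and type $j$, it yields $m$ eigenvalues of magnitude
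\[
n|c|/m=g|c|=(1+O(\eps))\,x_j\sqrt n,
\]
by \eqref{cells}. Type $j$ accounts for $(1-O(\eps))n/h$ eigenvalues, and all remaining eigenvalues vanish. Hence $\prof(\ma H-\mu\ma J)$ is within $O(\sqrt\eps)$ of $\phi$.

A proper homomorphism preserves the mean square of $f_j$, so $H$ has mean square at least $1-3\eps$. Since $(1-|x|)^2\le1-x^2$ on $[-1,1]$, rounding $\ma H$ to signs moves it by at most $\sqrt{3\eps}\,n$ in Frobenius norm. As $P\to\infty$, the ratio of consecutive orders $n$ tends to $1$, so bordering covers the intermediate orders with an extra error $o(1)$. Thus $\limsup_n\mathrm{err}_n=O(\sqrt\eps)$ for every small $\eps$, and $\mathrm{err}_n\to0$.

Finally, the pairs treated so far are dense among the admissible ones, and $\mathrm{err}_n$ is $1$-Lipschitz in each argument. The convergence therefore holds for all admissible pairs, uniformly on compact sets. Monotone functions with values in $[0,R]$ form a compact subset of $L^2$, by Helly's selection theorem. This gives Lemma~\ref{lem:bulk}.

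\begin{lemma}\label{lem:bulk}
For every $\eps>0$ and $R\ge1$ there is $n_0(\eps,R)$ such that $\mathrm{err}_n(\mu,\phi)\le\eps$ for all $n\ge n_0(\eps,R)$ and all admissible $(\mu,\phi)$ with $\phi\le R$. \done
\end{lemma}

\subsection{Arbitrary singular values}

We will stack stretched copies of one matrix from Lemma~\ref{lem:bulk}. Their constant parts will add up in prescribed groups, while their remaining parts stay mutually orthogonal.

Let $q=2^\ell$. A \emph{sunflower} with $w$ petals in $\F_2^L$ consists of an apex $\eta$ and affine subspaces $\eta+\mathcal V_1,\ldots,\eta+\mathcal V_w$ of dimension $\ell$ that pairwise meet only at $\eta$.

Let $\mathcal S\subseteq\F_2^L$ have density at least $\delta$. By $\ell$ applications of the Cauchy--Schwarz inequality, uniform $\eta,a_1,\ldots,a_\ell$ satisfy $\eta+\mathrm{span}(a_1,\ldots,a_\ell)\subseteq\mathcal S$ with probability at least $\delta^q$. Fix an $\eta$ for which the conditional probability is also at least $\delta^q$. If fewer than $w$ subspaces $\mathcal V_j$ have been chosen, their union with $\{0\}$ has at most $wq$ points. Some nonempty subset sum of the $a_i$ falls in this union with probability less than $wq^2/2^L$. Choosing the petals one by one, we obtain the following.

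\begin{lemma}\label{lem:sun}
A set of density at least $\delta$ in $\F_2^L$ contains a sunflower with $w$ petals whenever $1\le w\le\delta^qq^{-2}2^L$. \done
\end{lemma}

Now fix $\eps\in(0,1/4)$. In the rest of this subsection, implied constants are absolute. For $R\ge1$, choose, in this order,
\begin{itemize}
\item a power of two $q=2^\ell\ge R^2/\eps^2$, and $c=\eps^{2q}q^{-2}$;
\item a power of two $b\ge1/c$, and an integer $P_0\ge\max\{\eps^{-2},n_0(\eps,R)\}$;
\item the number $R^+=q\sqrt{2bP_0}/\eps>R$.
\end{itemize}

\emph{Splitting the target.} Let $d$ be large, and let $\ma s\in\R^d_{\ge0}$ be nonincreasing with $\|\ma s\|_2=d$. Iterate $R\mapsto R^+$, starting at $1$. For one of the first $\lceil\eps^{-2}\rceil$ values of $R$, the entries with $R<s_i/\sqrt d\le R^+$ have total squared magnitude at most $\eps^2d^2$. Fix this $R$. All parameters above are then bounded in terms of $\eps$.

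Let $\phi$ be the profile of the entries $s_i\le R\sqrt d$, padded with zeros to length $d$, and let $\mu=(1-\|\phi\|_{L^2}^2)^{1/2}$. Call the entries $s_i>R^+\sqrt d$ \emph{spikes}, and write them as
\[
s_i=\mu_0d\sqrt{\rho_i},\qquad\textstyle\sum_i\rho_i=1.
\]
If there are none, use one dummy spike with $\mu_0=0$ and $\rho_1=1$. In either case, $0\le\mu-\mu_0\le\eps$ and $\rho_id\ge(R^+)^2$.

Let $L$ be the largest multiple of $\ell$ with $bP_02^L\le d$. Set
\[
P=b\lfloor d/(b2^L)\rfloor,\qquad d'=P2^L,\qquad n=Pq.
\]
Then $(1-\eps^2)d\le d'\le d$ and $n_0(\eps,R)\le n<bq^2P_0$, so $\rho_id'/n\ge\eps^{-2}$. Put $w_i=\lfloor(1-\eps^2)\rho_id'/n\rfloor$ and $w=\sum_iw_i$. It follows that
\begin{align}
w_in=(1-O(\eps^2))\rho_id,\qquad wq\le(1-\eps^2)2^L. \label{counts}
\end{align}

\emph{Placing the sunflowers.} Spike $i$ receives a sunflower with apex $\eta_i$ and $w_i$ petals, and a vector $\ma h_i\in\{\pm1\}^P$.

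At most $b$ spikes have $w_i>c2^L$. These receive the apex $0$, and their petals are distinct $\F_q$-lines of $\F_2^L\cong\F_q^{L/\ell}$. There are enough lines by \eqref{counts}. Their vectors $\ma h_i$ are distinct rows of a Hadamard matrix of order $b$, each repeated $P/b$ times.

Every other spike receives $\ma h_i=\ma 1$ and, in turn, a sunflower among the nonzero points not yet used. By \eqref{counts}, these points always have density at least $\eps^2$, so Lemma~\ref{lem:sun} applies.

Write $\chi_a(y)=(-1)^{a^\top y}$. By construction, the vectors $\ma g_i=\ma h_i\otimes\chi_{\eta_i}\in\{\pm1\}^{d'}$ are mutually orthogonal. The petals, with their own apexes removed, are disjoint and contain no apex.

\emph{Stacking.} By Lemma~\ref{lem:bulk}, there is $\ma G\in\mathcal B_n$ such that the profile of $\ma E_0=\ma G-\mu\ma J$ is within $\eps$ of $\phi$. Index its rows and columns by $\{1,\ldots,P\}\times\F_2^\ell$. The projector $\ma\Pi=\ma I_P\otimes(\ma I_q-\ma J_q/q)$ has corank $n/q$. The $n/q$ largest singular values of $\ma E_0$ have Euclidean norm at most $(R/\sqrt q+\eps)n\le2\eps n$. Thus $\ma E=\ma\Pi\ma E_0\ma\Pi$ satisfies
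\begin{align}
\|\ma G-\mu\ma J-\ma E\|_F\le4\eps n,\qquad\|\prof(\ma E)-\phi\|_{L^2}\le5\eps,\qquad\ma 1^\top\ma E=\ma 0. \label{gadget}
\end{align}

For each petal $\eta_i+\mathcal V$ of spike $i$, choose a basis $a_1,\ldots,a_\ell$ of $\mathcal V$ and define $\ma T_{\mathcal V}\in\R^{n\times d'}$ as follows. Its column $(p,y)\in\{1,\ldots,P\}\times\F_2^L$ has one nonzero entry, equal to $\ma g_i(p,y)$, in row $(p,a_1^\top y,\ldots,a_\ell^\top y)$. Then $\ma G\ma T_{\mathcal V}$ is a sign matrix, and
\[
\ma T_{\mathcal V}\ma T_{\mathcal V}^\top=(d'/n)\ma I_n,\qquad \ma 1^\top\ma T_{\mathcal V}=\ma g_i^\top .
\]
The row space of $\ma\Pi\ma T_{\mathcal V}$ is $\R^P\otimes\mathrm{span}\{\chi_{\eta_i+a}:a\in\mathcal V\setminus\{0\}\}$. These row spaces are orthogonal to each other and to every $\ma g_j$.

Stack the $w$ matrices $\ma G\ma T_{\mathcal V}$ and border the result with ones to obtain $\ma B\in\mathcal B_d$. Likewise, stack the matrices $(\mu\ma J+\ma E)\ma T_{\mathcal V}$ and border with zeros to obtain $\ma C\in\R^{d\times d}$. By \eqref{counts} and \eqref{gadget}, $\|\ma B-\ma C\|_F=O(\eps d)$.

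The orthogonality relations above and $\ma 1^\top\ma E=\ma 0$ show that, up to zeros, $\sv(\ma C)$ is the union of two lists.
\begin{itemize}
\item The first consists of the numbers $\mu\sqrt{w_ind'}$. By \eqref{counts}, it is within distance $O(\eps d)$ of the list of spikes.
\item The second consists of $w$ copies of $\sqrt{d'/n}\,\sv(\ma E)$. Sorted and padded to length $d$, it has profile $\tilde\psi(x)=\sqrt{d'/d}\,\psi(xd/(wn))$, where $\psi$ is $\prof(\ma E)$ extended by zero. Since $0\le\tilde\psi\le\psi$, we have $\|\psi-\tilde\psi\|_{L^2}^2\le\|\psi\|_{L^2}^2-\|\tilde\psi\|_{L^2}^2=O(\eps^2)$. So $\tilde\psi$ is within $O(\eps)$ of $\phi$.
\end{itemize}
The remaining entries of $\ma s$ have norm at most $\eps d$. Hence $\|\sv(\ma B)-\ma s\|_2=O(\eps d)$. Rescaling $\eps$ and applying Proposition~\ref{prop:reform}, we arrive at our first main result.

\begin{theorem}\label{thm:law}
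For every $\eps>0$ there is $d_0(\eps)$ such that the following holds for all $d\ge d_0(\eps)$. For every nonincreasing $\ma s\in\R_{\ge0}^d$ with $\|\ma s\|_2=d$, some $\ma B\in\{\pm1\}^{d\times d}$ satisfies $\|\sv(\ma B)-\ma s\|_2\le\eps d$. Consequently, for all $D,M\ge d$ and all $\ma X\in\R^{D\times M}$,
\[
\Big(1-\frac{\eps^2}2\Big)\,d\,\Big(\sum_{j=1}^d\sigma_j(\ma X)^2\Big)^{1/2}\le L_d(\ma X)\le d\,\Big(\sum_{j=1}^d\sigma_j(\ma X)^2\Big)^{1/2}.
\]
\done
\end{theorem}

\subsection{Approximation algorithm: Cost polynomial in $D$, $M$, and $d$}

For fixed $\eps$, the order of $\ma G$ is bounded, so $\ma G$ can be found by exhaustive search. The dimension $\ell$ is also bounded. Each sunflower can therefore be found in polynomial time, by trying every apex and adding petals greedily. For $d<d_0(\eps)$, the set $\mathcal B_d$ itself has bounded size. The procedure is given in Fig.~\ref{fig:alg}. By Mirsky's inequality, inverse-polynomial relative precision in the SVDs suffices.

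\begin{corollary}\label{cor:ptas}
L1-TUCKER2 with $N=1$ has a deterministic PTAS, with $D$, $M$, and $d$ all part of the input. \done
\end{corollary}

\begin{figure}[t]
\small\hrule\vspace{1mm}
\textbf{Algorithm: Rank-$d$ L1-TUCKER2 of one matrix}
\vspace{1mm}\hrule\vspace{1mm}
\textbf{Input:} $\ma X\ne\ma 0$ and $d$ (the accuracy $\eps$ is fixed)\\
\begin{tabular}{rl}
1:& Compute the rank-$d$ SVD $(\ma U_X,\ma s,\ma V_X)$ of $\ma X$, and scale $\ma s$ to norm $d$.\\
2:& If $d<d_0(\eps)$, maximize $\ma s^\top\sv(\ma B)$ over $\mathcal B_d$ and go to the output.\\
3:& Split $\ma s$ into a bulk $\phi$ and spikes, and find $\ma G$ by exhaustive search.\\
4:& Place the sunflowers, and stack the matrices $\ma G\ma T_{\mathcal V}$ into $\ma B$.
\end{tabular}\\
\textbf{Output:} $\ma U$ and $\ma V$ from \eqref{UV}
\vspace{1mm}\hrule
\caption{An algorithm that attains at least $(1-\eps^2/2)L_d(\ma X)$.}
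\label{fig:alg}
\end{figure}

\section{Hardness for a Fixed Number of Matrices}

Auxiliary notation is local to each of the following subsections.

\subsection{One matrix: Connection to 3-PARTITION}

In 3-PARTITION, we are given positive integers $a_1,\ldots,a_{3m}<b$ with sum $mb$, and we ask whether they split into triples of sum $b$. The problem is NP-complete even when the numbers are written in unary \cite{GJ}. Set
\[
\ell_j=6a_j+1,\quad k=6b+1,\quad n=\textstyle\sum_j\ell_j=m(k+2),\quad h=n^{20},\quad d=n+hk,\quad\eta=d^{-3}.
\]
Note that $b\ge3$, so $n\ge21$. Let the sorted vector $\ma s\in\R^d$ consist of the following entries.
\begin{center}
\begin{tabular}{c|ccccc}
value&$d-2k$&$2k$&$4$&$4\cos(\pi i/\ell_j)$, for $1\le j\le3m$, $1\le i\le3a_j$&$0$\\\hline
copies&$1$&$m+h-1$&$2m$&$2$ for each pair $(i,j)$&$h(k-1)$
\end{tabular}
\end{center}
The $r\times r$ bidiagonal matrix of ones has singular values $2\cos(\pi i/(2r+1))$, $1\le i\le r$. Thus $\ma s=\sv(\ma X)$ for an explicit bidiagonal integer matrix $\ma X$ with entries in $[0,d]$. Summing their squares gives $\|\ma s\|_2=d$.

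Suppose that a partition exists. Let $\ma P_\ell$ be the cyclic shift of order $\ell$. The singular values of $\ma I+\ma P_\ell$ are the numbers $|1+\zeta|$ with $\zeta^\ell=1$. For each triple, form the block
\begin{align}
\ma J_{k+2}-\textstyle\bigoplus_{j\text{ in the triple}}(\ma I+\ma P_{\ell_j}). \label{block}
\end{align}
Its singular values are those of the direct sum, with one $2$ replaced by $k$. Let $\ma A$ be the direct sum of these $m$ blocks and $h$ copies of $\ma J_k$. This $0/1$ matrix has all row and column sums equal to $k$. Hence $\ma B=\ma J-2\ma A\in\mathcal B_d$ has $\sv(\ma B)=\ma s$.

Conversely, suppose only that some $\ma B\in\mathcal B_d$ has $\|\sv(\ma B)-\ma s\|_\infty\le\eta$. We recover a partition in five steps.

\emph{Step 1: Few negative entries.} Negate rows and columns of $\ma B$ so that its leading singular vectors $\ma u,\ma v$ are nonnegative. The matrix $\ma B-\sigma_1(\ma B)\ma u\ma v^\top$ has spectral norm at most $2k+\eta$. It has an entry of magnitude at least $1$ wherever $\ma B$ is negative. So the $0/1$ matrix $\ma A=(\ma J-\ma B)/2$ has row sums $r_i$ and column sums $c_j$ at most $\Delta=5k^2$, and $\sigma_1(\ma A)\le\Delta$.

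Let $W$ be the number of ones in $\ma A$. Then $d-2W/d=\ma 1^\top\ma B\ma 1/d\le d-2k+\eta$. Since $W$ is an integer, $W\ge kd$.

\emph{Step 2: Near-regularity.} Since $\ma J$ has rank one, $\sigma_{j+1}(\ma B)\le2\sigma_j(\ma A)\le\sigma_{j-1}(\ma B)$ for $1<j<d$. Hence all but $n+4$ singular values of $\ma A$ lie within $\eta$ of $0$ or $k$. The integer matrix $\ma Z=\ma A\ma A^\top\ma A-k^2\ma A$ therefore satisfies
\[
\ma 1^\top\ma Z\ma 1\le\|\ma Z\|_F^2\le(n+5)\Delta^6.
\]
Let $T=\sum_i(r_i-k)^2+\sum_j(c_j-k)^2$. We have $x-1\ge\ln x$ for $x>0$, and $x\ln(x/k)\ge x-k+(x-k)^2/(2\Delta)$ on $[0,\Delta]$. These give
\[
\frac{\ma 1^\top\ma Z\ma 1}{k^2}=\sum_{A_{ij}=1}\Big(\frac{r_ic_j}{k^2}-1\Big)\ge\sum_ir_i\ln\frac{r_i}k+\sum_jc_j\ln\frac{c_j}k\ge2(W-kd)+\frac T{2\Delta}.
\]
Thus $T\le10(n+5)\Delta^6\le n^{18}$.

\emph{Step 3: Exact regularity.} Write $\ma B$ in blocks with respect to $\mathrm{span}(\ma 1)\oplus\ma 1^\perp$. The scalar block is $a=d-2W/d\ge d-2\Delta$. The off-diagonal blocks have squared norm at most $4T/d$, and the last block has norm at most $2\Delta$. Bounding $\sigma_1(\ma B)$ by the norm of the $2\times2$ matrix of block norms, we find
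\[
d-2k-\eta\le\sigma_1(\ma B)\le a+\frac{4T/d}{a-2\Delta}\le a+\frac{8T}{d^2}.
\]
So $W-kd\le4T/d+\eta d/2<1$, which forces $W=kd$ and $a=d-2k$. If some $r_i$ differed from $k$, then
\[
\sigma_1(\ma B)^2\ge\|\ma B\ma 1\|_2^2/d\ge a^2+4/d>(a+\eta)^2,
\]
which is impossible. The same holds for columns.

Hence $\ma A$ is the biadjacency matrix of a $k$-regular bipartite graph. Moreover, $\sv(\ma A)$ is entrywise within $\eta$ of $\ma s'=(k,s_2/2,\ldots,s_d/2)$.

\emph{Step 4: The components.} A connected graph on $\nu\ge2$ vertices has second-smallest Laplacian eigenvalue at least $2-2\cos(\pi/\nu)\ge4/\nu^2$ \cite{Fiedler}. So each component of our graph has one singular value equal to $k$, and its others are at most $k-d^{-2}$. Consequently, there are exactly $m+h$ components. Define the \emph{excess} of a component as its number of rows minus $k$. The excesses are nonnegative and sum to $2m$.

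Let $\mathcal C$ be the set of numbers $2\cos(\pi x)$ with $x\in[0,1/2]$ rational of denominator at most $k+2$. Distinct members of $\mathcal C$ differ by at least $4(k+2)^{-4}>\eta$. This set contains $0$, $1$, and every entry of $\ma s'$ other than $k$. Also, $1$ is not an entry of $\ma s'$, because $3\nmid\ell_j$. A component of excess $1$ is $\ma J$ minus a permutation matrix and has singular value $1$, so there is no such component.

Let $m'\le m$ components have excess at least $2$. All others equal $\ma J_k$ and have rank one. Since $\ma s'$ has $h+n$ nonzero entries,
\[
h+m(k+2)\le\mathrm{rank}(\ma A)\le(m+h-m')+(m'k+2m).
\]
This gives $m'\ge m$. Hence exactly $m$ components have positive excess, and each has excess $2$.

\emph{Step 5: The cycles.} Each of these $m$ components is the bipartite complement of a $2$-regular graph. Up to row and column permutations, it has the form \eqref{block} for some list of lengths $\ell'\ge2$ with sum $k+2$. All singular values of $\ma A$ thus lie in $\mathcal C\cup\{k\}$, and so $\sv(\ma A)=\ma s'$ exactly.

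It follows that the multiset of numbers $|1+\zeta|$ is the same over the roots $\zeta$ of $\prod(z^{\ell'}-1)$, taken over all $m$ lists, as over the roots of $\prod_j(z^{\ell_j}-1)$. The number $|1+\zeta|$ determines $\zeta$ up to conjugation, so these two real polynomials coincide. The largest order of a root equals the largest length. By induction, the two multisets of lengths coincide as well.

The $\ell_j$ therefore split into $m$ groups of sum $6b+3$. The size of each group is congruent to $3$ modulo $6$, and there are $3m$ lengths in total. So every group is a triple, and its numbers $a_j$ sum to $b$.

A sign matrix with $\sv(\ma B)=\sv(\ma X)$ can be verified by comparing the characteristic polynomials of $\ma B\ma B^\top$ and $\ma X\ma X^\top$. With Proposition~\ref{prop:reform}, we obtain our second main result.

\begin{theorem}\label{thm:one}
It is NP-complete to decide whether a square integer matrix has the singular values of a sign matrix of the same order. Moreover, for bidiagonal $\ma X\in\{0,\ldots,d\}^{d\times d}$ with $\|\ma X\|_F=d$, it is NP-hard to distinguish
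\[
L_d(\ma X)=d^2\qquad\text{from}\qquad L_d(\ma X)\le d^2-\tfrac12d^{-6}.
\]
Hence L1-TUCKER2 with $N=1$ is strongly NP-hard, and it has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. \done
\end{theorem}

\subsection{Five matrices: Hardness of the subspaces}

By \eqref{UV}, the hardness for $N=1$ lies in the choice of bases inside the SVD subspaces. With a few more matrices, the subspaces themselves become hard to find. We encode the classical reduction from CLIQUE to precedence-constrained knapsack \cite{JN} in invariant subspaces, in the spirit of \cite{Reineke}.

Take a graph with $\nu$ vertices and $m$ edges, and a clique size $\kappa\le\nu$ with $\binom\kappa2\le m$. Let $\ell=\nu+m+2$. Create a cycle of $\ell$ points for each edge and a cycle of $(m+1)\ell$ points for each vertex, with $\Lambda$ points in total. Let $d$ be the power of two in $(2\Lambda,4\Lambda]$, and add one more cycle of $d-\ell(\kappa(m+1)+\binom\kappa2)$ points.

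On the space with one coordinate per point, we use the five matrices $\ma I,\ma P,\ma S,\ma T_+,\ma T_-$.
\begin{itemize}
\item $\ma P$ advances every cycle by one step.
\item $\ma S$ is diagonal, with $-1$ on the first $c$ points of the $c$-th cycle and $+1$ elsewhere.
\item For each edge and each of its endpoints, pick a point $a$ in the edge's cycle and a point $b$ in the endpoint's cycle, all these points being distinct. Set $\ma T_\pm\ma e_a=\pm\ma e_b$, and let $\ma T_\pm$ fix all other basis vectors.
\end{itemize}

The diagonal matrices $\ma P^{-j}\ma S\ma P^j$ separate the points. So a subspace invariant under $\ma P$ and $\ma S$ is the coordinate subspace of a union of cycles. A union with $d$ points consists of the extra cycle, $\kappa$ vertex cycles, and $\binom\kappa2$ edge cycles. Its subspace is invariant under $\ma T_\pm$ exactly when these vertices and edges form a clique.

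The five matrices satisfy $\sum_i\ma X_i^\top\ma X_i=5\ma I$. Hence
\[
\sum_i\|\ma U^\top\ma X_i\ma V\|_F^2\le5d,\qquad
\sum_i\|\ma U^\top\ma X_i\ma V\|_1\le d\Big(5\sum_i\|\ma U^\top\ma X_i\ma V\|_F^2\Big)^{1/2}\le5d^{3/2}.
\]
If either objective attains its bound, then $\mathrm{span}(\ma X_i\ma V)\subseteq\mathrm{span}(\ma U)$ for all $i$. As $\ma X_1=\ma I$, the span of $\ma V$ is then invariant under all five matrices.

Given a clique, let $\ma V$ consist of the corresponding coordinate vectors, and let $\ma U=\ma V\ma H/\sqrt d$ for a Hadamard matrix $\ma H$. All entries of each $\ma U^\top\ma X_i\ma V$ are $\pm d^{-1/2}$, so both bounds are attained. Thus, whenever a $\kappa$-clique exists, every optimal $\ma V\ma V^\top$ displays one on its diagonal.

\begin{theorem}\label{thm:five}
For $N=5$ matrices with entries in $\{0,\pm1\}$, it is NP-hard to compute the projector $\ma V\ma V^\top$ of an optimal solution to entrywise accuracy $1/3$. This holds for both L1-TUCKER2 and standard TUCKER2. \done
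\end{theorem}

\subsection{A large fixed number of matrices: Hardness of approximation}

The Small-Set Expansion Hypothesis \cite{RS} asserts that, for every $\eta>0$, there is $\delta>0$ for which the following task is NP-hard. Given a $k$-regular graph on $\nu$ vertices, decide whether some set of $\delta\nu$ vertices keeps at least a fraction $1-\eta$ of its edge ends inside, or every such set keeps at most a fraction $\eta$. We reduce from this task by a matrix version of the zig-zag product \cite{RVW}.

Choose a prime $p\ge\max\{7,2\nu+2,k/\eta\}$ of polynomial size. Replace each vertex by a \emph{cloud}, namely a copy of the projective line over $\F_p$, with $r=p+1$ points. Let $D=M=\nu r$ and $d=\delta\nu r$.

Let $\ma P_1,\ma P_2$ apply $z\mapsto z+1$ and $z\mapsto z/(z+1)$ in every cloud. Take a Sylvester--Hadamard matrix of order in $(r/2,r]$, and label the clouds with distinct nonconstant rows of it, padded with ones. Let $\ma S$ be the diagonal matrix of these labels. Let $\mathcal E$ be the orthogonal projection of $\R^{D\times D}$ onto the diagonal matrices that are constant on each cloud.

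The Cayley graphs of $\mathrm{SL}_2(\F_p)$ with the two elementary generators have a spectral gap independent of $p$ \cite{Lub}. So every matrix $\ma Y$ lies within $O(\sum_j\|\ma P_j\ma Y\ma P_j^\top-\ma Y\|_F)$ of its average $\ma Y'$ under this group. The action on a cloud is $2$-transitive. Hence each $r\times r$ block of $\ma Y'$ is constant on its diagonal and constant off it. On each of these sets of positions, except those on the main diagonal of $\ma Y'$, conjugation by $\ma S$ flips at least a quarter of the signs. It follows that, with an absolute constant,
\begin{align}
\|\ma Y-\mathcal E\ma Y\|_F=O\Big(\sum_{\ma W\in\{\ma P_1,\ma P_2,\ma S\}}\|\ma W\ma Y\ma W^\top-\ma Y\|_F\Big). \label{gap}
\end{align}

Let $\Psi(\ma Y)$ be the average of $\ma W\ma Y\ma W^\top$ over the list consisting of $\ma P_1^{\pm1},\ma P_2^{\pm1},\ma S$, and five identities. This operator is self-adjoint and positive semidefinite, and it fixes the range of $\mathcal E$. By \eqref{gap}, $\|\Psi^t-\mathcal E\|\le\eta$ for some $t=O(\log(1/\eta))$.

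Let the permutation $\ma R$ swap $\lfloor r/k\rfloor$ pairs of points across each edge, all pairs being disjoint. It fixes the remaining points, of which each cloud has at most $\eta r$. Our samples are the $N=10^{2t}=\eta^{-O(1)}$ matrices $\ma W\ma R\ma W'$, where $\ma W,\ma W'$ are words of length $t$ in the list. Then
\begin{align}
\frac1N\sum_i\|\ma U^\top\ma X_i\ma V\|_F^2\le\big\langle\mathcal E(\ma U\ma U^\top),\,\ma R\,\mathcal E(\ma V\ma V^\top)\ma R^\top\big\rangle+2\eta d. \label{zigzag}
\end{align}
Both $\mathcal E(\ma U\ma U^\top)$ and $\mathcal E(\ma V\ma V^\top)$ are convex combinations of coordinate projectors onto $\delta\nu$ clouds.

Suppose that every set of $\delta\nu\ge2$ vertices keeps at most a fraction $\eta$. Then any two such sets are joined by at most $6\eta k\delta\nu$ ordered edges, because a random $\delta\nu$-subset of their union retains each edge with probability at least $1/6$. So \eqref{zigzag} is at most $9\eta d$, and the Cauchy--Schwarz inequality gives $L_d\le3\sqrt\eta\,Nd^{3/2}$.

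Suppose instead that some set keeps a fraction $1-\eta$. Let $\ma V$ consist of the coordinate vectors of its clouds, and let $\ma U=\ma V\ma O$ with $\ma O$ uniformly random orthogonal. Each $\ma U^\top\ma X_i\ma V$ has at least $(1-\eta)d$ columns that are uniform unit vectors. So the left side of \eqref{zigzag} is at least $(1-\eta)d$, and $L_d\ge(1-\eta)\sqrt{2/\pi}\,Nd^{3/2}$. Padding with zero matrices covers all larger $N$.

\begin{theorem}\label{thm:sse}
Assume the Small-Set Expansion Hypothesis. There is $c>0$ such that, for every sufficiently large fixed $N$, it is NP-hard to approximate L1-TUCKER2, or standard TUCKER2, with ratio $N^{-c}$. \done
\end{theorem}

In the other direction, decomposing each sample separately and keeping the best pair $(\ma U,\ma V)$ gives ratio $(1-\eps)/N$. The best ratio is therefore $N^{-\Theta(1)}$ under the hypothesis.

\subsection{Classification of exact solvability}

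The tractable cases follow from the sign enumeration of \cite{MCP} and standard real algebraic geometry. For rational data, $L_d\ge\tau$ holds exactly when, for some $\ma B_1,\ldots,\ma B_N\in\mathcal B_d$, the system
\[
\ma U^\top\ma U=\ma V^\top\ma V=\ma I_d,\qquad\textstyle\sum_i\mathrm{Tr}(\ma X_i^\top\ma U\ma B_i\ma V^\top)=\tau+z^2
\]
has a real solution $(\ma U,\ma V,z)$. A bounded number of quadratic equations, in any number of variables, can be tested for a real solution in polynomial time \cite{GP}. If $N$ and $d$ are bounded, there are boundedly many such systems.

If $D$ and $M$ are bounded, it suffices to try the sign patterns realized by the entries of the matrices $\ma U^\top\ma X_i\ma V$. These are quadratics in boundedly many variables, so their sign patterns can be listed in polynomial time \cite{BPR}. Every other case contains either L1-PCA, which is NP-hard \cite{MT,MKP}, or the instances of Theorem~\ref{thm:one}.

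\begin{corollary}
Bound any subset of $N,D,M,d$ by constants, noting that a bound on $D$ or $M$ also bounds $d$. If $N$ and $d$ are bounded, or $D$ and $M$ are bounded, then $L_d\ge\tau$ can be decided in polynomial time. In all other cases, deciding it is NP-hard. \done
\end{corollary}

\section{Examples and Limitations}

The law \eqref{law} is only asymptotic. Sign matrices of order $2$ have singular values $(2,0)$ or $(\sqrt2,\sqrt2)$. So $L_2(\ma X)=\max\{2s_1,\sqrt2(s_1+s_2)\}$, which can be as small as $\cos(\pi/8)$ times $2\|\ma s\|_2$.

The law is also specific to one matrix. Let $\ma X_1,\ma X_2\in\R^{d\times d}$ have independent standard Gaussian entries. The orthogonal group has an $\eps$-net of size $(C/\eps)^{d^2/2}$ in spectral norm, for an absolute $C$ \cite{Szarek}. A Frobenius ball of radius $3\eps d$ has Gaussian measure at most $(5\eps)^{d^2}$. By a union bound, the probability that $\|\ma U^\top\ma X_i\ma V-\ma B_i\|_F\le\eps d$ for $i=1,2$, for some orthogonal $\ma U,\ma V$ and sign matrices $\ma B_1,\ma B_2$, is at most $(100C\eps)^{d^2}$. Fix $\eps<1/(100C)$ and expand the squared distances. With probability tending to $1$,
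\[
L_d(\ma X_1,\ma X_2)\le(1-\eps^2/5)\,d\,(\|\ma X_1\|_F+\|\ma X_2\|_F).
\]

Our proof gives no useful bound on $d_0(\eps)$, so the algorithm of Fig.~\ref{fig:alg} is a theoretical one, and we report no experiments. The true rate of convergence in \eqref{law} remains open, as does the existence of a PTAS for $N=2$.

\begin{thebibliography}{99}
\bibitem{Tucker} L. R. Tucker, ``Some mathematical notes on three-mode factor analysis,'' \emph{Psychometrika}, vol. 31, 1966.
\bibitem{Ye} J. Ye, ``Generalized low rank approximations of matrices,'' \emph{Mach. Learn.}, vol. 61, 2005.
\bibitem{Pang} Y. Pang, X. Li, and Y. Yuan, ``Robust tensor analysis with L1-norm,'' \emph{IEEE Trans. Circuits Syst. Video Technol.}, vol. 20, 2010.
\bibitem{MCP} P. P. Markopoulos, D. G. Chachlakis, and E. E. Papalexakis, ``The exact solution to rank-1 L1-norm TUCKER2 decomposition,'' arXiv:1710.11306, 2017.
\bibitem{CPM} D. G. Chachlakis, A. Prater-Bennette, and P. P. Markopoulos, ``L1-norm Tucker tensor decomposition,'' arXiv:1904.06455, 2019.
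\bibitem{MT} M. McCoy and J. A. Tropp, ``Two proposals for robust PCA using semidefinite programming,'' arXiv:1012.1086, 2010.
\bibitem{MKP} P. P. Markopoulos, G. N. Karystinos, and D. A. Pados, ``Optimal algorithms for $L_1$-subspace signal processing,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{BRS} J. Bri\"et, O. Regev, and R. Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' arXiv:1412.4413, 2014.
\bibitem{BCS} T. Banica, B. Collins, and J.-M. Schlenker, ``On orthogonal matrices maximizing the 1-norm,'' \emph{Indiana Univ. Math. J.}, vol. 59, 2010.
\bibitem{DR} X. Dong and M. Rudelson, ``Approximately Hadamard matrices and Riesz bases in random frames,'' \emph{Int. Math. Res. Not.}, 2024.
\bibitem{AJM} B. Alexeev, J. Jasper, and D. G. Mixon, ``Asymptotically optimal approximate Hadamard matrices,'' preprint, 2025.
\bibitem{Nik} V. Nikiforov, ``Beyond graph energy: Norms of graphs and matrices,'' \emph{Linear Algebra Appl.}, vol. 506, 2016.
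\bibitem{BC} A. Borobia and R. Canogar, ``The real nonnegative inverse eigenvalue problem is NP-hard,'' \emph{Linear Algebra Appl.}, vol. 522, 2017.
\bibitem{OAI} OpenAI, preprint on asymptotically minimal maxima of real Littlewood polynomials, 2026 (cited from memory).
\bibitem{McF} R. L. McFarland, ``A family of difference sets in non-cyclic groups,'' \emph{J. Combin. Theory Ser. A}, vol. 15, 1973.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge Univ. Press, 2013.
\bibitem{Kahn} J. Kahn, ``A linear programming perspective on the Frankl--R\"odl--Pippenger theorem,'' \emph{Random Struct. Algorithms}, vol. 8, 1996.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{Fiedler} M. Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol. 23, 1973.
\bibitem{JN} D. S. Johnson and K. A. Niemi, ``On knapsacks, partitions, and a new dynamic programming technique for trees,'' \emph{Math. Oper. Res.}, vol. 8, 1983.
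\bibitem{Reineke} M. Reineke, ``Every projective variety is a quiver Grassmannian,'' \emph{Algebr. Represent. Theory}, vol. 16, 2013.
\bibitem{RS} P. Raghavendra and D. Steurer, ``Graph expansion and the unique games conjecture,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{RVW} O. Reingold, S. Vadhan, and A. Wigderson, ``Entropy waves, the zig-zag graph product, and new constant-degree expanders,'' \emph{Ann. of Math.}, vol. 155, 2002.
\bibitem{Lub} A. Lubotzky, \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994, Sec. 4.4.
\bibitem{GP} D. Grigoriev and D. V. Pasechnik, ``Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets,'' \emph{Comput. Complexity}, vol. 14, 2005.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{Szarek} S. J. Szarek, ``Nets of Grassmann manifold and orthogonal group,'' in \emph{Proc. Research Workshop on Banach Space Theory}, Univ. of Iowa, 1982.
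\end{thebibliography}

\end{document}
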